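# The Price of the Box in Constrained Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sesh Kumar, Bach and Pock minimize a sum of $r$ submodular functions on $n$ elements by restricting each total variation subproblem to a box $[-\varepsilon,\varepsilon]^n$, in order to save calls to discrete minimization oracles. We show that this restriction can cost a polynomial factor. For each $4\le K<n$, we construct a family of instances on which one sweep of unconstrained block coordinate descent is exact, while the number of constrained calls that is necessary and sufficient is
$$\Theta\big(r\min\{K,\lceil (K/\varepsilon)^{1/3}\rceil\}\big).$$
The lower bound holds for every randomized algorithm that accesses the summands only through these calls, when dual certificates are chosen by a fixed rule that we specify. The case $\varepsilon=0$ gives instances that need $r$ total variation calls but $\Omega(nr)$ discrete calls. Hence the factor $n$ in the classical reduction between the two oracles cannot be removed, even when only a minimizing set is wanted.

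## 1 Introduction

A function $F$ on the subsets of a ground set $V$ of size $n$ is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B\subset V$. We normalize $F(\varnothing)=0$. Many energies in computer vision and machine learning lead to the decomposable problem
$$\min_{A\subset V}\ F(A):=\sum_{i=1}^r F_i(A), \tag{1}$$
in which each submodular summand has its own efficient solver.

Two kinds of solver are common. The *discrete oracle* minimizes $F_i(A)-u(A)$ for a given $u\in\mathbb R^n$, where $u(A)=\sum_{a\in A}u_a$. The *total variation (TV) oracle* minimizes $f_i(w)-u^\top w+\frac12\|w\|_2^2$, where $f_i$ is the Lovász extension of $F_i$. Continuous methods for Eq. (1) use the second oracle, which divide-and-conquer implements with $O(n)$ calls to the first [3, 4, 6].

A minimizer of Eq. (1) depends only on the signs of the continuous solution. Sesh Kumar, Bach and Pock [1] therefore impose $|w_a|\le\varepsilon$, so that divide-and-conquer resolves only the values near zero. After $t$ iterations, their error bound is, up to constants,
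$$\frac{\Delta\sqrt n}{t^{\alpha/2}}+\frac{\Delta^2}{\varepsilon t^{\alpha}}. \tag{2}$$
Here $\Delta$ measures the diameter of the base polytopes, and $\alpha$ is $2$ with acceleration and $1$ without. The saving in discrete calls is observed experimentally.

**Problem setting and approach.** We ask two questions about instances that are easy for unconstrained TV. Can some algorithm always solve them with $o(n)$ discrete calls for each TV call it replaces? And can a better algorithm remove the dependence on $\varepsilon$? We answer both negatively by hiding numbers along a chain of sets. One unconstrained call reads all the numbers of a summand, whereas a constrained call reads few of them on average.

**Related work.** Lower bounds for submodular minimization are known for evaluation oracles [8, 9], for rounds of evaluations [9, 10] and for subgradient oracles [11]. They do not cover oracles that minimize the summands. Our instances are in fact solved by one subgradient call per summand. Nishihara, Jegelka and Jordan [7] give a slow example for one algorithm, alternating projections. Woodworth and Srebro [12] treat proximal oracles for general convex summands. That a TV solution can have $n$ distinct values explains the cost of divide-and-conquer, but leaves open whether active sets [5] or boxes [1] can avoid this cost. We know of no earlier lower bound that separates these oracles for Eq. (1).

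We borrow several ideas. The chain gadget is that of Ishikawa [13], and the planted distribution follows those used for set disjointness [14]. Near-ties are bounded as in the isolation lemma [15, 16]. Proposition 2 is a relative of Jarník's bound for convex lattice polygons [17].

**Contributions.** Let $\Lambda=\min\{K,\lceil(K/\varepsilon)^{1/3}\rceil\}$, with $\Lambda=K$ when $\varepsilon=0$.

- On our family, one unconstrained sweep is exact (Proposition 3). With a box, $4r\Lambda$ calls suffice (Proposition 4) and $r\Lambda/320$ are necessary (Proposition 5). This is the main result.
- Exact minimization needs $\Omega(nr)$ discrete calls on such instances, even with polynomially bounded integer values (Proposition 6).
- For $r=2$ and $\Delta/\sqrt n\le\eta\le\Delta\sqrt n/1000$, error $\eta$ needs $\Omega(\min\{\Delta\sqrt n/\eta,\ (\Delta^2/(\varepsilon\eta))^{1/3}\})$ constrained calls on such instances (Proposition 7).
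- For the two-summand iterations of [1], started at zero, the second term of Eq. (2) is attained (Proposition 8).

We count every call as one unit. Propositions 5–7 use a particular valid rule for choosing dual certificates. Some such choice is unavoidable, since one valid certificate encodes the whole unconstrained solution. Our upper bounds hold for every rule.

## 2 Review of Submodular Function Minimization and its Oracles

The standard facts in this section can be found in [2].

**Base polytope.** The base polytope is
$$B(F)=\{s\in\mathbb R^n:\ s(V)=F(V),\ s(A)\le F(A)\text{ for all }A\},$$
and $f(w)=\max_{s\in B(F)}s^\top w$. A set $A$ is *tight* for $s$ if $s(A)=F(A)$. A base $s$ is a subgradient of $f$ at $w$ exactly when all suplevel sets of $w$ are tight. As in [1], we put
$$\Delta_i^2=\sum_{a\in V}\big[F_i(\{a\})+F_i(V\setminus\{a\})-F_i(V)\big]^2,\qquad \Delta^2=r\sum_{i=1}^r\Delta_i^2 .$$

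**Total variation.** For $u\in\mathbb R^n$ and $\theta\in\mathbb R$, let
$$\varphi(\theta)=\min_{A\subset V}\ F(A)-u(A)+\theta|A|. \tag{3}$$
Every base $s$ satisfies $\varphi(\theta)\ge\sum_a\min\{s_a-u_a+\theta,0\}$. If $s$ is the Euclidean projection of $u$ onto $B(F)$, equality holds for all $\theta$. The TV solution is then $w=u-s$, and both $\{w>\theta\}$ and $\{w\ge\theta\}$ attain the minimum in Eq. (3).

**Constrained total variation.** For $\varepsilon\ge0$, an *$\varepsilon$-call* with input $u$ returns a minimizer of $F-u$ and a *certificate*, that is, a base $s\in B(F)$ such that
$$\sum_{a}\min\{s_a-u_a+\theta,0\}=\varphi(\theta)\qquad\text{for all }\theta\in[-\varepsilon,\varepsilon]. \tag{4}$$
Every minimizer in Eq. (3) with $|\theta|\le\varepsilon$ is then tight for $s$, so the reply also gives its value. A $0$-call is the discrete oracle of [1], including its dual certificate.

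For $\varepsilon>0$, an $\varepsilon$-call is the constrained TV oracle of [1], with its primal and dual outputs. Indeed, let $w$ be $u-s$ clipped to $[-\varepsilon,\varepsilon]$. Eq. (4) holds exactly when all suplevel sets of $w$ are tight for $s$, which is the optimality condition for the pair $(w,s)$.

The same call solves $\min_w f(w)-u^\top w+\sum_a\psi(w_a)$ for any $\psi$ that is strictly convex and $\varepsilon$-Lipschitz on a compact interval, and infinite elsewhere. The minimizer of $\psi(x)-(u_a-s_a)x$ is a nondecreasing function of the clipped value, so its suplevel sets remain tight. Our lower bounds therefore cover all such $\psi$.

## 3 Hard Instances for Constrained Total Variation

Fix integers $K\ge4$ and $b\ge1$. The ground set consists of $K+1$ blocks of $b$ elements each. For $0\le\ell\le K+1$, the *prefix* $P_\ell$ is the union of the first $\ell$ blocks. Other values of $n$ are obtained by adding idle elements, on which no summand depends.

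### 3.1 Single submodular function

For a weight $W\ge8$ and costs $c\in[0,\infty]^K$, set $c_0=c_{K+1}=2b$ and define
$$H_c(A)=\min_{0\le\ell\le K+1}\big\{c_\ell+W|A\triangle P_\ell|\big\}-2b. \tag{5}$$
Then $H_c(\varnothing)=H_c(V)=0$, and all marginal values lie in $[-W,W]$. Submodularity follows from the elementwise inequality
$$|(A\cup B)\triangle P_{\max(\ell,j)}|+|(A\cap B)\triangle P_{\min(\ell,j)}|\le|A\triangle P_\ell|+|B\triangle P_j| .$$

Up to a constant, $H_c$ is a cut function on a tree whose internal nodes are minimized out. Take a path $v_0,\dots,v_{K+2}$ from source to sink, with capacity $c_\ell$ on $v_\ell\to v_{\ell+1}$ and infinite reverse capacities. Attach each element of block $\ell$ to $v_\ell$ with capacity $W$.

For an input $u$, define
$$G_\ell(\theta)=\min_A\big\{W|A\triangle P_\ell|-u(A)+\theta|A|\big\},\qquad m(\theta)=\min_\ell\{c_\ell+G_\ell(\theta)\}.$$
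The functions $G_\ell$ do not depend on $c$, and $\varphi=m-2b$. Minimizing over each element separately gives, for $j>\ell$,
$$G_j(\theta)-G_\ell(\theta)=\sum_{a\in P_j\setminus P_\ell}\operatorname{clip}_{[-W,W]}(\theta-u_a). \tag{6}$$
This difference is nondecreasing and $b(j-\ell)$-Lipschitz in $\theta$.

An $\varepsilon$-call *touches* the index $\ell$ if $c_\ell+G_\ell(\theta)=m(\theta)$ for some $|\theta|\le\varepsilon$. The *trace* of the call is the list of touched indices with their costs. It determines $m$ on $[-\varepsilon,\varepsilon]$. We first show that a certificate need not reveal more than the trace.

**Proposition 1.** *There is a valid reply to an $\varepsilon$-call on $H_c$ that depends on $c$ only through the trace.*

**Proof.** For the minimizer, take the smallest index $\ell$ attaining $m(0)$, and the smallest set attaining $G_\ell(0)$. For the certificate, let
$$\underline c_\ell=\max\Big\{0,\ \max_{|\theta|\le\varepsilon}\big(m(\theta)-G_\ell(\theta)\big)\Big\},\qquad 1\le\ell\le K.$$
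We have $\underline c\le c$, and $\underline c_\ell+G_\ell\ge m$ on $[-\varepsilon,\varepsilon]$. Thus $H_{\underline c}$ and $H_c$ have the same function $\varphi$ on this interval. Also $H_{\underline c}\le H_c$ with equality at $V$, so $B(H_{\underline c})\subset B(H_c)$. The projection of $u$ onto $B(H_{\underline c})$ is therefore a base of $H_c$ satisfying Eq. (4). ∎

We call this the *canonical reply*. It does not depend on earlier calls.

For $1\le\ell\le K$, define
$$p_\ell=\max_{|\theta|\le\varepsilon}\Big(\min_{j\ne\ell}\{c_j+G_j(\theta)\}-G_\ell(\theta)\Big). \tag{7}$$
This threshold does not depend on $c_\ell$, and $\ell$ is touched exactly when $c_\ell\le p_\ell$. Few indices can be touched by a wide margin.

**Proposition 2.** *For $\delta>0$, at most $1+\sqrt{bK\varepsilon/\delta}$ indices satisfy $c_\ell<p_\ell-\delta$.*

**Proof.** Let $\ell_1<\dots<\ell_J$ be these indices, and let $\theta_k$ attain the maximum in Eq. (7) for $\ell_k$. The function
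$$(c_{\ell_{k+1}}+G_{\ell_{k+1}})-(c_{\ell_k}+G_{\ell_k})$$
exceeds $\delta$ at $\theta_k$ and is below $-\delta$ at $\theta_{k+1}$. By Eq. (6), we get $\theta_k>\theta_{k+1}$ and
$$b(\ell_{k+1}-\ell_k)(\theta_k-\theta_{k+1})>2\delta .$$
Take square roots and sum over $k$. The Cauchy–Schwarz inequality gives $(J-1)\sqrt{2\delta}\le\sqrt{bK\cdot2\varepsilon}$. ∎

### 3.2 Sum of submodular functions

Let $r\ge2$. An instance of the family $\mathcal F(r,K,b)$ is specified by an $r\times K$ array with entries $c_{i\ell}\in[0,b]\cup\{\infty\}$. Let $H_i$ be the function in Eq. (5) for row $i$, with weight $W_i=4r$ for $i<r$ and $W_r=5r^2$. Let $z\in\mathbb R^n$ equal $-8r^2\ell$ on block $\ell$. The summands are
$$F_1=H_1-z,\qquad F_i=H_i\quad(1<i<r),\qquad F_r=H_r+z .$$
Everything except the array is known to the algorithm.

A sweep of unconstrained block coordinate descent [3] performs, for $i=1,\dots,r$ in turn,
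$$\sigma=\sum_{j\ne i}s_j,\qquad w^i=\operatorname*{argmin}_w\ f_i(w)+\sigma^\top w+\tfrac12\|w\|_2^2,\qquad s_i=-\sigma-w^i .$$

**Proposition 3.** *On every instance of $\mathcal F(r,K,b)$, one sweep from $s_1=\dots=s_r=0$ gives the exact minimizer $w^r$ of $f(w)+\frac12\|w\|_2^2$. In particular, $\{w^r\ge0\}$ minimizes $F$.*

**Proof.** Let $h_i$ be the average of the greedy bases of $H_i$ over all orderings that list the blocks in increasing order. It is constant on blocks, satisfies $\|h_i\|_\infty\le W_i$, and makes every prefix tight. It is therefore a subgradient of the Lovász extension of $H_i$ at any vector whose suplevel sets are prefixes.

For $i<r$, the vector $z-h_1-\dots-h_i$ is constant on blocks and decreases from block to block. By induction it equals $w^i$, with $s_1=h_1-z$ and $s_i=h_i$ for $1<i<r$.

In the last step $z$ cancels. With $h=\sum_{i<r}h_i$, the set $\{w^r\ge\theta\}$ minimizes $H_r(A)+h(A)+\theta|A|$. For $|\theta|\le4r$ we have $|h_a+\theta|\le4r^2<W_r$, so by Eq. (5) every minimizer is a prefix.

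On prefixes this objective equals $F(P_\ell)+\theta b\ell$, where $F\ge-2rb$ and $F(\varnothing)=F(V)=0$. The minimizer is therefore $\varnothing$ at $\theta=4r$ and $V$ at $\theta=-4r$. Hence all suplevel sets of $w^r$ are prefixes. It follows that $s_i\in\partial f_i(w^r)$ for every $i$. Since $w^r=-\sum_is_i$, the vector $w^r$ is optimal. ∎

The term $z$ only serves to make the usual starting point a good one. It changes neither $F$ nor $\Delta$, and can be absorbed into the input $u$. From now on we regard calls as being made to the functions $H_i$.

### 3.3 An optimal algorithm for all $r$

A cost can be read from the value of its prefix: $H_c(P_\ell)+2b$ equals $c_\ell$ if $c_\ell\le b$, and is at least $Wb$ if $c_\ell=\infty$. One call evaluates any given set, by taking $u$ large and positive on the set and large and negative elsewhere. So $K$ calls recover a row.

A box of positive width allows a faster method, which raises lower bounds on all unknown costs together.

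> **Algorithm 1: recovering one row with $\varepsilon$-calls, $\varepsilon>0$**
>
> Set $g=\lceil(K/\varepsilon)^{1/3}\rceil$ and $\gamma=g^{-3}$. Mark $0$ and $K+1$ as known. Set $\tau_\ell=0$ for $1\le\ell\le K$. While some index is unknown:
>
> 1. Set $U_\ell=\tau_\ell$ for unknown $\ell$, and $U_\ell=-b$ for known $\ell$.
> 2. Make one call, with $u=(U_k-U_{k-1})/b-\gamma(k-\frac12)$ on block $k$. Let $w$ be the primal solution.
> 3. For each $\ell$ that was unknown in step 1, put $\theta_\ell=-\gamma\ell$ and do the following.
>    - Set $\tau_\ell=m(\theta_\ell)-G_\ell(\theta_\ell)$. If $\tau_\ell>b$, mark $c_\ell=\infty$ as known.
>    - If $\{w>\theta_\ell\}$ is a prefix $P_j$, read $c_j$ from its value and mark $j$ as known.

**Proposition 4.** *Every instance of $\mathcal F(r,K,b)$ can be minimized exactly and deterministically with at most $4r\Lambda$ $\varepsilon$-calls, whichever certificates are returned.*

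**Proof.** Since $K$ calls always recover a row, it suffices to show that Algorithm 1 stops within $4g$ calls. We have $\theta_\ell\in[-\varepsilon,0)$, so Eq. (4) gives $m(\theta_\ell)$. The definition of $m$ ensures $\tau_\ell\le c_\ell$ throughout.

Fix a call and an unknown index $\ell$. Let $A=\{w>\theta_\ell\}$, and let $j$ attain the minimum in Eq. (5) for $A$. Then $j$ attains $m(\theta_\ell)$, and $A$ attains $G_j(\theta_\ell)$. On block $k$,
$$\theta_\ell-u_a=\gamma(k-\ell-\tfrac12)-(U_k-U_{k-1})/b,$$
and the last term has absolute value at most $2$. For $x\ge0$ and $|y|\le2$, we have $\operatorname{clip}_{[-W,W]}(x+y)\ge\min\{x,1\}+y$. Applying this in Eq. (6), on either side of $\ell$, shows that the new bound satisfies
$$\tau_\ell^{\rm new}\ \ge\ \tau_\ell+(c_j-U_j)+b\sum_{d=1}^{|j-\ell|}\min\{\gamma(d-\tfrac12),1\}.$$
Both added terms are nonnegative. There are three cases.

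- If $j$ was known, then $c_j-U_j\ge b$.
- If $|j-\ell|\ge g$, the last term is at least $b\gamma g^2/2=b/(2g)$.
- Otherwise $j$ was unknown and $|j-\ell|<g$. Then $\theta_\ell-u_a\le3<W$ on $P_j$, and $\theta_\ell-u_a\ge-3>-W$ outside $P_j$. This forces $A=P_j$, so $j$ becomes known.

While $\ell$ stays unknown, the first two cases occur at most $2g$ times in total, because $\tau_\ell\le b$. The third occurs at most $2g-2$ times. Thus $\ell$ is known after $4g$ calls. ∎

## 4 Theoretical Analysis

We now show that Proposition 4 is optimal up to an absolute constant.

**Proposition 5.** *Let $r\ge2$, $K\ge4$, $b\ge1$ and $\varepsilon\ge0$. Consider a randomized algorithm that makes at most $T$ $\varepsilon$-calls and receives canonical replies. Suppose that on every instance of $\mathcal F(r,K,b)$, with probability at least $1/2$, it returns a set $A$ with $F(A)<\min F+rb$. Then*
$$T\ \ge\ \frac{rK}{32\min\{K,\ 2+3(K^2\varepsilon)^{1/3}\}}\ \ge\ \frac{r\Lambda}{320}.$$

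**Proof.** We bound the success probability under a distribution on instances, so we may fix the random choices of the algorithm. Write $\mu=\min\{K,\,2+3(K^2\varepsilon)^{1/3}\}$.

Draw all $rK$ entries independently and uniformly from the grid $\{kb/(2K):0\le k<2K\}$. Call the $K$ smallest grid values *low*. For each column $\ell$, draw an independent uniform row $o_\ell$. The *null array* $c^0$ is obtained by replacing every entry $(o_\ell,\ell)$ with $\infty$. The *planted array* $c^\ell$ equals $c^0$, except that the entry $(o_\ell,\ell)$ keeps its grid value. Note that $c^\ell$ is independent of $o_\ell$. The hard instance is $c^\ell$ for a uniform $\ell$.

We use one observation repeatedly.

> (∗) Suppose two arrays differ in a single entry. Their runs have the same traces until that entry is first touched in the array where it is smaller. That call has the same input in both runs. Every other entry it touches in the smaller array is also touched in the larger one.

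This holds because raising an untouched cost changes no trace, and raising any cost keeps the other minimizing indices minimizing.

Let $N$ be the number of distinct array entries touched during the run on $c^0$. Let $N_{\rm low}$ count those whose value is low. We prove four claims.

**(a) A set is a successful output on $c^\ell$ for at most one $\ell$.**

On $c^\ell$ we have $\min F\le F(P_\ell)\le-rb$, so success implies $F(A)<0$. Let $\ell_i$ attain the minimum in Eq. (5) for $H_i(A)$. Then
$$\sum_i\big(c_{i\ell_i}+W_i|A\triangle P_{\ell_i}|\big)<2rb .$$
Thus $|A\triangle P_{\ell_i}|<b/2$ for every $i$. Distinct prefixes differ in at least $b$ elements, so all the $\ell_i$ equal one index, which is determined by $A$. This index is not $0$ or $K+1$, whose costs sum to $2rb$. Its column has no infinite entry, so it is $\ell$.

**(b) $\mathbb E N_{\rm low}\le T\mu$.**

Condition on the traces preceding some call. They determine its row $i$ and its input $u$. An array produces these traces exactly when the entries touched so far have their recorded values, and each other entry exceeds a threshold determined by the traces. That threshold is the largest value of $m(\theta)-G_\ell(\theta)$ over $|\theta|\le\varepsilon$ and over the earlier calls to its row.

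Take an entry $(i,\ell)$ that has not been touched. Condition further on $o_1,\dots,o_K$ and on all other entries, which fixes $p_\ell$ in Eq. (7). If $o_\ell=i$, the entry is infinite and is never touched. Otherwise it is uniform on the grid values above its threshold. If any low value is still possible, then so are all $K$ values that are not low. Each low value therefore has conditional probability at most $1/K$.

The interval $[p_\ell-\delta,p_\ell]$ contains at most $2K\delta/b+1$ grid values. Summing over $\ell$, the expected number of previously untouched entries with a low value in their interval is at most $2K\delta/b+1$. Every other newly touched low entry is counted by Proposition 2. The expected number of newly touched low entries is thus at most
$$2+2K\delta/b+\sqrt{bK\varepsilon/\delta}.$$

For $\varepsilon>0$, the choice $\delta=b(\varepsilon/K)^{1/3}$ gives $2+3(K^2\varepsilon)^{1/3}$. For $\varepsilon=0$, take $\delta=0$. An index with $c_{i\ell}<p_\ell$ is then the unique minimizer at $\theta=0$, so the bound is $2$. Finally, a call touches at most $K$ entries of the array. Summing over the calls proves the claim.

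**(c) $\mathbb EN\le2\,\mathbb EN_{\rm low}$.**

Fix everything except the value of one finite entry. Suppose this entry is touched at some call, and now lower its value. By (∗), either it is touched earlier, or that call has the same input and touches it again. So the grid values for which the entry is eventually touched form an initial segment of the grid. At least half of any initial segment is low. Summing over the entries proves the claim.

**(d) The traces on $c^0$ and $c^\ell$ differ with probability at most $4\,\mathbb EN_\ell/r$, where $N_\ell$ is the contribution of column $\ell$ to $N$.**

Condition on $c^\ell$. Let $Z$ be the number of entries of column $\ell$ touched during the run on $c^\ell$. Order them by their first touch, breaking ties by row. The row $o_\ell$ is still uniform, so by (∗) the traces differ with probability at most $Z/r$.

If $(o_\ell,\ell)$ is not among these entries, then $N_\ell=Z$. If it is the $k$-th of them, then (∗) gives $N_\ell\ge k-1$. Since $Z\le r$,
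$$\mathbb E[N_\ell\mid c^\ell]\ \ge\ \frac{(r-Z)Z+Z(Z-1)/2}{r}\ \ge\ \frac{Z(r-1)}{2r}\ \ge\ \frac Z4 .$$
This proves the claim.

We now combine the claims. The output on $c^0$ is independent of the planted column, so by (a) it is successful for that column with probability at most $1/K$. By (d), (c) and (b), the success probability on the planted array is at most
$$\frac1K+\frac{4\,\mathbb EN}{rK}\ \le\ \frac14+\frac{8T\mu}{rK}.$$
Hence $T\ge rK/(32\mu)$. The last inequality of the proposition follows from
$$K/\mu\ge\max\big\{1,\tfrac15\min\{K,(K/\varepsilon)^{1/3}\}\big\}\ge\Lambda/10 .\qquad ∎$$

**Varying boxes.** The experiments of [1] also shrink the box over time. If call $k$ uses a radius $\varepsilon_k$ fixed in advance, the same proof gives
$$\sum_{k=1}^T\big(2+3(K^2\varepsilon_k)^{1/3}\big)\ \ge\ rK/32 .$$

**Calls on minors.** Divide-and-conquer calls the oracle on functions $B\mapsto F_i(A_+\cup B)-F_i(A_+)$, with $B\subset A_-\setminus A_+$. Such a call can be answered from three traces. Two calls evaluate $A_+$ and $A_-$, and a third uses large entries of $u$ to enforce $A_+\subset A\subset A_-$.

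Take the coordinatewise maximum of the three vectors $\underline c$ from Proposition 1. The resulting function lies below $H_c$, agrees with it at $A_+$ and $A_-$, and has the same $\varphi$ on $[-\varepsilon,\varepsilon]$ for the third call. Projecting onto the base polytope of its minor thus gives a valid certificate. With these replies, allowing minors weakens Proposition 5 by a factor of at most $3$.

**Guarantees for discrete oracles.** Setting $\varepsilon=0$ answers the first question of the introduction.

**Proposition 6.** *For $n\ge5$ and $r\ge2$, there is a family of integer-valued instances with $|F_i|=O(r^2n^3)$, each solved exactly by one unconstrained sweep, with the following property. Under canonical replies, any randomized algorithm that finds a minimizer with probability at least $1/2$ needs at least $r(n-1)/64$ discrete calls.*

**Proof.** Take $b=1$, $K=n-1$ and $\varepsilon=0$ in Proposition 5. Its proof uses only arrays whose finite entries are multiples of $1/(2K)$. Multiply these instances by $2K$. ∎

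This separation is the largest possible up to a constant, since $O(n)$ discrete calls implement one TV call.

For $r=2$ and polynomially bounded integer values, the bound is also within a logarithmic factor of the worst case over all instances. The argument is a standard use of cutting planes. Suppose $|F_i|\le M$, and run the center of gravity method on the cube $[-2M,2M]^n$ for
$$D(s)=\max_A\{s(A)-F_1(A)\}+\max_B\{-s(B)-F_2(B)\}\ \ge\ -\min F .$$
After $k$ steps on a convex function bounded in absolute value by $C$, this method has error at most $2C(1-1/e)^{k/n}$ [18, Theorem 2.1].

The same run is a valid run on the function $\hat D$ whose maxima range only over the returned sets. So after $O(n\log(nM))$ calls, $\hat D\ge-\min F-\frac12$ on the cube. By the minimax theorem, there are averages $w_1,w_2$ of returned indicator vectors with
$$f(w_1)\le f_1(w_1)+f_2(w_2)+2M\|w_1-w_2\|_1\le\min F+\tfrac12 .$$
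By integrality, some suplevel set of $w_1$ is a minimizer, and $O(n)$ further calls identify it.

**Guarantees in terms of $\Delta$.** Rescaling expresses Proposition 5 in the parameters of Eq. (2).

**Proposition 7.** *Let $\varepsilon\ge0$, $\Delta>0$ and $\Delta/\sqrt n\le\eta\le\Delta\sqrt n/1000$. There is a family of instances with two summands and diameter parameter at most $\Delta$, each solved exactly by one unconstrained sweep, with the following property. Under canonical replies, any randomized algorithm that reaches error $\eta$ with probability at least $1/2$ needs*
$$\Omega\Big(\min\Big\{\frac{\Delta\sqrt n}{\eta},\ \Big(\frac{\Delta^2}{\varepsilon\eta}\Big)^{1/3}\Big\}\Big)$$
*$\varepsilon$-calls.*

**Proof.** For $r=2$ the weights are $8$ and $20$, and $\Delta_i\le2W_i\sqrt n$. The diameter parameter of $\mathcal F(2,K,b)$ is thus at most $61\sqrt n$. Put
$$\lambda=\frac{\Delta}{61\sqrt n},\qquad b=\lceil\eta/\lambda\rceil,\qquad K=\lfloor n/b\rfloor-1 .$$
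Then $b\le2\eta/\lambda$ and $n/b\ge8$, so $K\ge\max\{7,\ \Delta\sqrt n/(244\eta)\}$.

Add idle elements to reach size $n$, and multiply the summands by $\lambda$. An $\varepsilon$-call to a scaled summand is an $(\varepsilon/\lambda)$-call to the original one. Since $\eta<2\lambda b$, Proposition 5 gives $\Omega(\min\{K,(K\lambda/\varepsilon)^{1/3}\})$ calls. Finally, $K\lambda=\Omega(\Delta^2/\eta)$. ∎

For accelerated methods, [1] suggests $\varepsilon$ of order $\Delta/(\sqrt n\,t)$, which is $\eta/n$ for a target error $\eta$. With this choice, instances that need two unconstrained calls need $\Omega((\Delta\sqrt n/\eta)^{2/3})$ constrained calls.

**Guarantees for block coordinate descent.** Proposition 7 corresponds to a term $\Delta^2/(\varepsilon t^3)$, for arbitrary algorithms. The iterations of [1] pay the full second term of Eq. (2). For $r=2$, started from $s_1=y=0$, they can be written as
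$$w=\operatorname*{argmin}_{\|x\|_\infty\le\varepsilon} f_2(x)+\tfrac12\|x+y\|_2^2,\qquad w'=\operatorname*{argmin}_{\|x\|_\infty\le\varepsilon} f_1(x)+\tfrac12\|x-y-w\|_2^2,$$
$$s_1^{\rm new}=y+w-w',\qquad y^{\rm new}=s_1^{\rm new}+\beta(s_1^{\rm new}-s_1).$$
Here $\beta=0$ for $\alpha=1$, and $\beta=(k-1)/(k+2)$ at iteration $k$ for $\alpha=2$.

**Proposition 8.** *For every $t\ge1$ and $\varepsilon>0$, there is a graph cut instance that this iteration solves in one step when the box is removed, and on which the following holds with the box. Every suplevel set of every linear combination of the primal iterates from the first $t$ steps has error at least $\Delta^2/(256\,\varepsilon t^\alpha)$.*

**Proof.** Let $L=\varepsilon t^\alpha$ and $V=\{1,2,3,4\}$. Let $F_1$ be the cut function of the edges $\{1,2\}$ and $\{3,4\}$, each of weight $4L$. Let $F_2(A)=-u(A)$ with $u=(3L,-L,L,-3L)$. Then $\min F=-2L$ and $\Delta^2=512L^2$. Without the box, the first step gives $w=u$, so $w'$ is the exact TV solution.

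Put $e=(1,-1,1,-1)$. If $y=\xi e$ with $0\le\xi\le L-\varepsilon$, then $w=\varepsilon e$. Moreover $y+w\in B(F_1)$, so $w'=0$ and $s_1^{\rm new}=(\xi+\varepsilon)e$.

Under this recursion, the coefficient of $s_1$ after $k$ steps is $k\varepsilon$ when $\beta=0$, and at most $k(k+1)\varepsilon/2$ when $0\le\beta\le1$. In both cases it is at most $L$ for $k\le t$. The recursion therefore holds for all $t$ steps, and every primal iterate is a multiple of $e$.

The possible suplevel sets are $\varnothing$, $V$, $\{1,3\}$ and $\{2,4\}$, and $F\ge0$ on each. The error is at least $2L=\Delta^2/(256L)$. ∎

Taking disjoint copies multiplies the error and $\Delta^2$ by the same factor, so the example extends to large ground sets.

## 5 Conclusion

Keeping only the values near zero does not give a general saving in oracle calls. On our family, no algorithm improves on unconstrained TV with divide-and-conquer by more than a constant factor in discrete calls. A box of radius $\varepsilon$ raises the number of continuous calls from $r$ to $\Theta(r\Lambda)$. These are black-box statements about cuts with auxiliary nodes, and they do not contradict the savings that [1] observes on grids.

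One gap remains. On instances that are easy without the box, the iterations of [1] can pay $\Delta^2/(\varepsilon t^2)$, while our bound for all algorithms has $t^3$ in the denominator. Proposition 4 shows that the exponent $3$ is exact for our family. We do not know whether another family forces the exponent $2$ on every algorithm.
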